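# Minimaxity of the linear rule in regression with ellipsoidal constraints: a dimension-free commutator condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=X\beta+\epsilon$ with the constraint $\beta'B\beta\le\rho$ and a quadratic loss with matrix $A$, when only the mean $0$ and the covariance $\sigma^2I$ of the errors are known. Wilczyński (2007) showed that the minimax linear estimator is minimax among all estimators if $X'X$, $A$ and $B$ have common eigenvectors. We replace this assumption by an inequality for a commutator. Its tolerance depends on a bound for the signal-to-noise ratio, but not on the dimension. The inequality holds in the commuting case, in a neighbourhood of that case when $B$ is positive definite, and for sufficiently weak signals. It also gives exact minimaxity, with arbitrary eigenvectors, whenever $A$ and $B$ lie between $\kappa^{-1}X'X$ and $\kappa X'X$ and $k_0(\kappa)\le\rho/\sigma^2\le\kappa p$. The constants come from a compactness argument and are not explicit.

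*Keywords:* Linear regression; Minimax estimator; Non-commuting matrices; Hypercontractivity

## 1. Introduction

Let
$$Y=X\beta+\epsilon \tag{1}$$
be a linear regression model whose design matrix $X\in\mathbb R^{n\times p}$ is known and has rank $p$. The distribution $P$ of $\epsilon$ ranges over the class $\mathscr P$ of all distributions with mean zero and covariance $\sigma^2I_n$, where $\sigma>0$ is known. For matrices $A\succ0$, $B\succeq0$ and a number $\rho>0$, the parameter space and the risk are
$$\Theta=\{\beta:\beta'B\beta\le\rho\},\qquad \mathscr R(\hat\beta,\beta,P)=E_P(\hat\beta-\beta)'A(\hat\beta-\beta). \tag{2}$$
An estimator is *minimax in* $\mathscr D$ if it minimizes the supremum of the risk over $\Theta\times\mathscr P$ within the class $\mathscr D$ of all Borel estimators.

The corresponding problem for linear estimators goes back to Kuks and Olman (1971, 1972). Its solution $\hat\beta_{\rm ML}$ was studied by Läuter (1975), Hoffmann (1979), Pilz (1986), Gaffke and Heiligers (1989) and Blaker (2000), among others.

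Most comparisons of linear and nonlinear rules are asymptotic or involve a loss factor. For diagonal normal models, Pinsker (1980) proved asymptotic minimaxity, and Donoho et al. (1990) bounded the ratio of the two minimax risks by 1.25. Dicker (2016) proved asymptotic minimaxity of ridge regression over balls of growing dimension. For non-commuting matrices, Juditsky and Nemirovski (2018) obtained optimality up to logarithmic factors over a wider family of parameter sets. Pathak et al. (2024) and Liu et al. (2025) obtained it up to constant factors over ellipsoids, allowing random designs.

The exact result closest to ours is that of Wilczyński (2007), who proved that $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$ under the following assumption.

**Condition 1.** Some orthonormal basis diagonalizes $X'X$, $A$ and $B$ simultaneously.

He also found one special non-commuting family with the same property, and asked whether it can fail for other non-commuting matrices.

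We prove exact minimaxity under a weaker assumption, Condition 2 below. It requires a certain commutator to be small, with a tolerance that depends only on a bound for the signal-to-noise ratio. In high dimension this can hold for matrices that are far from commuting. In particular, for each $\kappa\ge1$ there is a number $k_0(\kappa)$ such that $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$ whenever
$$\kappa^{-1}X'X\preceq A\preceq\kappa X'X,\qquad \kappa^{-1}X'X\preceq B\preceq\kappa X'X,\qquad k_0(\kappa)\le\rho/\sigma^2\le\kappa p. \tag{3}$$
This is an equality of minimax risks at finite $n$ and $p$, with no remainder. We do not decide the cases in which Condition 2 fails.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle H,K\rangle=\operatorname{tr}H'K$.

## 2. Main result

Put $S=\sigma^{-2}X'X$, $\theta=S^{1/2}\beta$ and $y=S^{1/2}\hat\beta_{\rm LS}$, where $\hat\beta_{\rm LS}$ is the least squares estimator. Then $y=\theta+\varepsilon$, where $\varepsilon$ has mean zero and covariance $I$. Every such distribution of $\varepsilon$ arises from some $P\in\mathscr P$: take the least squares residual to be normal and independent of $\varepsilon$. The loss matrix becomes $\tilde A$ and the constraint becomes $\theta'\tilde B\theta\le1$, where
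$$\tilde A=S^{-1/2}AS^{-1/2},\qquad \tilde B=\rho^{-1}S^{-1/2}BS^{-1/2}. \tag{4}$$

Let $P_0$ be the orthogonal projection onto $\ker\tilde B$. The function $\operatorname{tr}\{\tilde AM(I+M)^{-1}\}$ is strictly concave, so it has a unique maximizer $M$ on the compact set
$$\{M\succeq0:\ MP_0=0,\ \operatorname{tr}\tilde BM\le1\}.$$
The eigenvalues of $M$ are the least favourable signal-to-noise ratios in the constrained directions. Define
$$N=(I+M)^{-1},\qquad D=M^{1/2}\tilde BM^{1/2}. \tag{5}$$

The following description of the linear solution is known (cf. Pilz, 1986; Gaffke and Heiligers, 1989). We include the proof because we need relation (7).

**Theorem 1.** *The minimax linear estimator and its maximal risk are*
$$\hat\beta_{\rm ML}=S^{-1/2}(P_0+MN)S^{1/2}\hat\beta_{\rm LS},\qquad \mathscr R^*=\operatorname{tr}\{\tilde A(P_0+MN)\}. \tag{6}$$

**Proof.** The gradient of the objective at $M$ is $N\tilde AN$. Put $\lambda=\operatorname{tr}(N\tilde ANM)$. If $B\neq0$, then $\operatorname{tr}D=1$, and comparison of $M$ with feasible matrices of rank one gives
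$$\theta'N\tilde AN\theta\le\lambda\,\theta'\tilde B\theta\quad\text{if }P_0\theta=0,\qquad\text{with equality on the range of }M. \tag{7}$$
The equality follows from $\operatorname{tr}\{(\lambda\tilde B-N\tilde AN)M\}=0$. If $B=0$, then (7) is trivial.

With $\theta_1=(I-P_0)\theta$, the risk of the rule in (6) is
$$\operatorname{tr}\{\tilde A(P_0+M^2N^2)\}+\theta_1'N\tilde AN\theta_1.$$
By (7), its maximum is $\mathscr R^*$.

Conversely, let $\theta=M^{1/2}u+\theta_0$, where $u$ has independent symmetric signs as coordinates in an eigenbasis of $D$, and $\theta_0$ is independent and normal with mean zero and covariance $kP_0$. This prior satisfies the constraint. The average risk of a linear rule depends only on second moments. It is therefore at least the normal Bayes risk $\operatorname{tr}\{\tilde A(\frac k{k+1}P_0+MN)\}$, which tends to $\mathscr R^*$ as $k\to\infty$. □

We next describe what a better nonlinear rule would imply. Let $R,D$ be symmetric $m\times m$ matrices with $R\succeq0$, $\|R\|<1$ and $D\succ0$. Put
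$$\mathcal E=\{u\in\mathbb R^m:u'Du=\operatorname{tr}D\}.$$
Let $\mathscr W(u)$ be the class of finitely supported distributions on $\mathbb R^m$ with mean $Ru$ and covariance $I-R^2$. A polynomial of degree at most two has the same expectation under all of them, which we denote by $E_u$.

A *certificate* for $(R,D)$ is a function
$$\Psi(u,w)=g(w)'(u-Rw)+\phi_u(w) \tag{8}$$
that is strictly positive on $\mathcal E\times\mathbb R^m$. Here $g$ is an odd Borel map, and $\phi_u$ is a polynomial of degree at most two whose coefficients are Borel in $u$ and which satisfies $E_u\phi_u=0$. The definition is unchanged if $D$ is multiplied by a positive number.

**Lemma 1.** *If $\hat\beta_{\rm ML}$ is not minimax in $\mathscr D$, then $M\ne0$, and the restrictions of $R=(MN)^{1/2}$ and $D$ to the range of $M$ have a certificate.*

**Proof.** Suppose that an estimator $d$ of $\theta$ has risk at most $\mathscr R^*-2\gamma$ everywhere, where $\gamma>0$. Fix $u\in\mathcal E$, and let $w$ have a distribution in $\mathscr W(u)$. Take $\theta=M^{1/2}u+\theta_0$, with $\theta_0$ as above. Let the component of $y$ in the range of $M$ be $(I+M)^{1/2}w$. Let the remaining errors be normal, with $w$, $\theta_0$ and these errors independent.

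This is an admissible choice of parameters and errors. The data consist of $w$ and an independent normal vector whose distribution depends neither on $u$ nor on the distribution of $w$.

For $d_k=(\frac k{k+1}P_0+MN)y$ we have
$$\theta-d_k=M^{1/2}(u-Rw)+\Big(\theta_0-\frac k{k+1}P_0y\Big).$$
The last bracket is centred and independent of the data. By the equality in (7), the average risk of $d_k$ is $\mathscr R^*-\operatorname{tr}(\tilde AP_0)/(k+1)$. Fix $k$ so large that this is at least $\mathscr R^*-\gamma$. Convexity of the loss gives
$$E\,g(w)'(u-Rw)\ge\gamma,\qquad\text{where } g(w)=2M^{1/2}\tilde A\,E(d-d_k\mid w). \tag{9}$$
For $M=0$ this is impossible.

The function $g$ does not depend on $u$ or on the distribution of $w$. It is finite everywhere, since each point is an atom of some member of $\mathscr W(u)$. By the symmetry $(u,w)\mapsto(-u,-w)$, its odd part also satisfies (9). So we may take $g$ odd.

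We now use the duality argument for moment problems (cf. Isii, 1962). For fixed $u$, consider the infimum of $E\,g(w)'(u-Rw)$ over finitely supported distributions with given first and second moments. It is a convex function of those moments. The moments defining $\mathscr W(u)$ form an interior point of its domain, where its value is finite and at least $\gamma$. A supporting affine function, evaluated at point masses, gives a polynomial $\chi$ of degree at most two such that
$$\chi(w)\le g(w)'(u-Rw)\ \text{ for all }w,\qquad E_u\chi>0.$$

After subtracting a small multiple of $1+|w|^2$ and rounding, we may assume that $\chi$ has rational coefficients. For fixed $\chi$, the set of $u$ satisfying both inequalities is Borel. Let $\chi_u$ be the first suitable polynomial in a fixed enumeration. Then $\phi_u=E_u\chi_u-\chi_u$ gives a certificate. □

The essential step is the following proposition, proved in Section 4.

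**Proposition 1.** *For every $r\in(0,1)$ there is $\delta_0>0$ with the following property, in every dimension. If $0\preceq R\preceq rI$, $D\succ0$, $\|D\|_F=1$ and*
$$\|RD-DR\|\le\delta_0\qquad\text{or}\qquad 1+\|R\|_F\le\delta_0\operatorname{tr}D,$$
*then $(R,D)$ has no certificate.*

Our assumption on the regression problem involves two positive numbers $\kappa$ and $\delta$.

**Condition 2.** The matrices $M$ and $D$ satisfy $\|M\|\le\kappa$ and
$$\|MD-DM\|\le\delta\left\{\|D\|_F+(1+\operatorname{tr}M)^{-1/2}\right\}. \tag{10}$$

**Theorem 2.** *For every $\kappa>0$ there is $\delta=\delta(\kappa)>0$, depending on nothing else, such that Condition 2 implies that $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$. That is,*
$$\inf_{\hat\beta\in\mathscr D}\ \sup_{\beta\in\Theta,\,P\in\mathscr P}\mathscr R(\hat\beta,\beta,P)=\sup_{\beta\in\Theta,\,P\in\mathscr P}\mathscr R(\hat\beta_{\rm ML},\beta,P)=\operatorname{tr}\{\tilde A(P_0+MN)\}.$$

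**Proof.** By Lemma 1 we may assume $M\ne0$ and work on its range. Put $r=\{\kappa/(1+\kappa)\}^{1/2}$ and $\hat D=D/\|D\|_F$. Then $\|R\|\le r$, $\|R\|_F^2\le\operatorname{tr}M$ and $\operatorname{tr}\hat D=1/\|D\|_F$.

If $\|D\|_F(1+\operatorname{tr}M)^{1/2}\le\sqrt\delta$, then $1+\|R\|_F\le\sqrt{2\delta}\operatorname{tr}\hat D$.

Otherwise (10) gives $\|M\hat D-\hat DM\|\le\delta+\sqrt\delta$. Approximating $\{z/(1+z)\}^{1/2}$ on $[0,\kappa]$ by a polynomial, with error at most $\delta_0/4$, we obtain
$$\|R\hat D-\hat DR\|\le\delta_0/2+C_\kappa(\delta+\sqrt\delta).$$

For small $\delta$, Proposition 1 applies in both cases, and Lemma 1 completes the proof. □

## 3. Classes of non-commuting matrices

The first consequence shows that Theorem 2 contains the theorem of Wilczyński (2007).

**Corollary 1.** *Under Condition 1, $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$. If in addition $B\succ0$, the same is true for all problems in a neighbourhood of $(X,A,B,\rho,\sigma)$.*

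**Proof.** In a common eigenbasis, the optimization problem defining $M$ is invariant under changes of sign of the coordinates. Its unique solution is therefore diagonal, and $MD=DM$. Thus (10) holds strictly for every $\delta>0$. When $B\succ0$, the feasible set and its unique maximizer vary continuously with the problem. Take any $\kappa>\|M\|$. □

**Corollary 2.** *There is an absolute constant $c_0>0$ such that $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$ whenever $\|M\|\le c_0$.*

**Proof.** Use $\|MD-DM\|\le2\|M\|\,\|D\|_F$ and take $c_0=\min\{1,\delta(1)/2\}$. □

**Corollary 3.** *For every $\kappa\ge1$ there is $k_0(\kappa)$ such that (3) implies that $\hat\beta_{\rm ML}$ is minimax in $\mathscr D$.*

**Proof.** Put $\tau=\rho/\sigma^2$. The eigenvalues of $\tilde A/\sigma^2$ and of $\tau\tilde B$ lie in $[\kappa^{-1},\kappa]$. Hence $\operatorname{tr}M\le\kappa\tau$, and the smallest eigenvalue $m_-$ of $M$ is at most $\kappa^2$.

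Apply the inequality in (7) to an eigenvector for $m_-$, and the equality to an eigenvector for $\|M\|$. This gives
$$\frac{\sigma^2}{\kappa(1+m_-)^2}\le\frac{\lambda\kappa}\tau,\qquad \frac{\lambda}{\kappa\tau}\le\frac{\sigma^2\kappa}{(1+\|M\|)^2}.$$
Consequently $\|M\|\le\kappa_1:=\kappa^2(1+\kappa^2)$.

The left side of (10) is now at most $2\kappa_1^2\kappa/\tau$. With $\delta=\delta(\kappa_1)$, the right side is at least $\delta(1+\kappa\tau)^{-1/2}$. So (10) holds once $\tau$ exceeds a number depending only on $\kappa$. □

Corollary 3 places no restriction on the eigenvectors. It covers all values of $\rho/\sigma^2$ from a constant up to any fixed multiple of $p$. Our proof gives no numerical values for $\delta(\kappa)$, $c_0$ or $k_0(\kappa)$, and it gives no tolerance that is uniform as $\|M\|\to\infty$.

## 4. Proof of Proposition 1

Suppose that the proposition fails for some $r$. Then there is a sequence of pairs $(R,D)$, each with a certificate $\Psi$, along which either $\|RD-DR\|\to0$ or $(1+\|R\|_F)/\operatorname{tr}D\to0$. The dimension may vary. We suppress the index, and $c,C$ denote positive constants that do not depend on it.

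A certificate would have mean zero under any distribution for which $u\in\mathcal E$, $w$ has the prescribed conditional moments, and $E(u\mid w)=Rw$. Sections 4.1–4.3 construct a limiting substitute for such a distribution. Section 4.4 shows that a suitably normalized $\Psi$ must then tend to zero. Section 4.5 shows that this contradicts the normalization.

We use the inequality of Whittle (1960). If $\zeta$ has independent centred coordinates whose moments of each order are uniformly bounded, then
$$\|v'\zeta+\zeta'J\zeta-E\zeta'J\zeta\|_{L^q}\le C_q(|v|+\|J\|_F),\qquad 2\le q<\infty. \tag{11}$$

### 4.1. A reference distribution

**Lemma 2.** *After passing to a subsequence and changing the orthonormal basis, the coordinates split into sets $I_0,I_1$ with the following properties. The diagonal part $R_0=\operatorname{diag}(r_i)$ of $R$ satisfies $\|R-R_0\|_F\to0$. We have $D=D_0\oplus D_1$, and the off-diagonal part of $D_0$ tends to zero in Frobenius norm. One of the following holds:*

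*(a) $\|D_1\|\to0$ and $\|D_1\|_F\ge c$;*

*(b) $\|D_1\|_F\to0$, $1\in I_0$ and $D_{11}\ge c$;*

*(c) $I_0=\emptyset$ and $(1+\|R\|_F)/\operatorname{tr}D\to0$.*

**Proof.** If $(1+\|R\|_F)/\operatorname{tr}D\to0$, diagonalize $R$ to obtain (c). Otherwise $\|RD-DR\|\to0$. Along a subsequence, the eigenvalues $d_1\ge d_2\ge\cdots$ of $D$, padded with zeros, converge to limits $d_j^\circ$, and $\sum_j(d_j^\circ)^2\le1$. If $d_1^\circ=0$, diagonalize $R$ and take $I_0=\emptyset$. This gives (a).

Otherwise fix $0<\tau<d_1^\circ$, work in an eigenbasis of $D$, and let $I_0=\{j:d_j^\circ>\tau\}$. This set is finite. Group its elements according to the value of $d_j^\circ$, and let $I_1$ be one further group. Eigenvalues in different groups are eventually separated by a fixed gap.

The entries of $RD-DR$ are $R_{ij}(d_j-d_i)$, and each row has length at most $\|RD-DR\|$. Hence the sum of $R_{ij}^2$ over pairs in different groups tends to zero. Now diagonalize each diagonal block of $R$. The required properties of $R$ and $D_0$ follow, together with $D_{11}\to d_1^\circ$ and $\limsup\|D_1\|\le\tau$. A diagonal selection with $\tau\downarrow0$, followed by a further subsequence, gives (a) or (b). □

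Let $(x_i,w_i)$ be independent pairs, distributed as follows.

- For $i\in I_1$, the pair is standard bivariate normal with correlation $r_i$.
- For $i\in I_0$, let $x_i,\varsigma_i$ be symmetric signs with correlation $r_i/\sqrt r$. Put $w_i=\varsigma_i\iota_i/\sqrt r$, where $\iota_i$ is an independent Bernoulli variable with mean $r$.

The second pair is a modification of Wilczyński's least favourable pair, in which all six outcomes have probability at least $c$. In both cases $E(w_i\mid x_i)=r_ix_i$, $E(x_i\mid w_i)=r_iw_i$ and $\operatorname{Var}(w_i\mid x_i)=1-r_i^2$. Put
$$T=(I-R_0^2)^{1/2},\qquad \xi=T^{-1}(w-R_0x),\qquad \eta=T^{-1}(x-R_0w).$$

Given $x$, the coordinates of $\xi$ are independent, centred and of unit variance. They are normal on $I_1$ and take three separated values on $I_0$. Therefore, for symmetric $J$ and for $v,J$ depending on $x$,
$$E\{(v'\xi+\xi'J\xi-\operatorname{tr}J)^2\mid x\}\asymp|v|^2+\|J\|_F^2. \tag{12}$$
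Given $w$, the coordinates of $\eta$ are independent and centred, are standard normal on $I_1$, and have variances between $c$ and $C$.

We also use the hypercontractive inequality of Bonami (1970) and Nelson (1973); see O'Donnell (2014, Chapters 9–11). For independent pairs of symmetric signs or standard normals with correlations in $[0,a]$, the expectation of a product of functions of the two sides is at most the product of their $L^{1+a}$ norms. Averaging over the $\iota_i$ gives
$$Ef_1(x)f_2(w)\le\|f_1\|_{1+\sqrt r}\,\|f_2\|_{1+\sqrt r}. \tag{13}$$

We now move $x$ onto $\mathcal E$. Blocks of matrices are padded with zeros, and $e_1$ is the first basis vector. In cases (a), (b), (c), respectively, let
$$\Delta=D_1/\|D_1\|_F^2,\qquad \Delta=e_1e_1'/D_{11},\qquad \Delta=I/\operatorname{tr}D.$$
Then $\langle D,\Delta\rangle=1$ and $\|\Delta R\|_F\le C$. Let $(D_*,\Delta_*)$ be $(D_1,\Delta)$ in case (a) and $(0,0)$ otherwise, and put
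$$t=\tfrac12(x'D_*x-\operatorname{tr}D_*).$$

The point $u=x-t_1\Delta x$ lies on $\mathcal E$ when
$$x'Dx-\operatorname{tr}D-2t_1\,x'D\Delta x+t_1^2\,x'\Delta D\Delta x=0.$$
In all cases $x'D\Delta x\to1$ in probability. In (a) and (c), the constant term is tight and the last coefficient tends to zero. In (b), the constant term tends to zero and the last coefficient is bounded. Thus, on an event $\Omega_0$ that depends on $x$ and has probability tending to one, there is a root
$$t_1=\tfrac12(x'Dx-\operatorname{tr}D)+o_P(1).$$
This defines $u$ on $\Omega_0$; elsewhere put $u=x$. We have $t_1=t+o_P(1)$ in (a) and (b), and $t_1=O_P(1)$ in (c).

Call a symmetric matrix $H$ *reduced* if $\langle H,\Delta\rangle=0$ and $H_{ii}=0$ for $i\in I_0$. Any symmetric $H$ can be reduced by subtracting $\langle H,\Delta\rangle D$ and then deleting those diagonal entries. This does not change $u'Hu-\operatorname{tr}H$ on $\Omega_0$. Indeed, $u_i^2=1$ for $i\in I_0$, except for $i=1$ in case (b), where the entry is already zero after the subtraction.

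Put $\xi_u=T^{-1}(w-Ru)$ and $\Sigma=T^{-1}(I-R^2)T^{-1}$, so that $\|\Sigma-I\|_F\to0$. A *representation* of $\Psi$ is an identity, valid almost surely on $\Omega_0$, of the form
$$\Psi(u,w)=\{v'\xi_u+\xi_u'J\xi_u-\operatorname{tr}J\Sigma\}+g(w)'T^{-1}(u-Rw)+\{u'Hu-\operatorname{tr}H\}. \tag{14}$$
Here $v$ and the symmetric matrix $J$ are functions of $x$, the map $g$ is odd, and $H$ is nonrandom and reduced. By (8), there is a representation with $H=0$.

Representations are not unique. For a matrix $K$,
$$E_u\{(Kw)'T^{-1}(u-Rw)\}=u'H_Ku-\operatorname{tr}H_K,$$
where $H_K$ is the symmetric part of $(I-R^2)T^{-1}KR$. Also $|\langle H_K,\Delta\rangle|\le C\|K\|_F$. This proves the following rule.

(S) *In a representation, $g(w)$ may be replaced by $g(w)-Kw$, with suitable new $v,J$ and with a change in $H$ of Frobenius norm at most $C\|K\|_F$.*

Put $\alpha_1=|v|+\|J\|_F$ and $\alpha_2=|g(w)|$. Let $(\bar v,\bar J)=(v,J)/\alpha_1$ and $\bar g=g/\alpha_2$, with a fixed choice of norm one when a denominator vanishes. Write the three terms of (14) as
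$$\Psi=\alpha_1\psi_1+\alpha_2\psi_2+\psi_3,$$
where $\psi_1,\psi_2$ are formed with these normalized coefficients. If $\varphi(\zeta)=\bar v'\zeta+\zeta'\bar J\zeta-\operatorname{tr}\bar J$, then
$$\begin{aligned}
\psi_1&=\varphi(\xi+tT^{-1}R_0\Delta_*x)+o_P(1),\\
\psi_2&=\bar g'(\eta-tT^{-1}\Delta_*R_0w)+o_P(1),\\
\psi_3&=x'Hx-\operatorname{tr}H+o_P(1)\qquad\text{if }\|H\|_F=O(1).
\end{aligned} \tag{15}$$

For the first line, note that $\xi_u-\xi=T^{-1}\{(R_0-R)x+t_1R\Delta x\}$ on $\Omega_0$. This differs from the stated shift by a function of $x$ of length $o_P(1)$. For the other two lines, use
$$T^{-1}(u-Rw)=\eta+T^{-1}(R_0-R)w-t_1T^{-1}\Delta(R_0w+T\eta),$$
$$u'Hu-x'Hx=-2t_1x'H\Delta x+t_1^2x'\Delta H\Delta x.$$
In case (b), the terms containing $t_1$ vanish because $t_1\to0$. In (a) and (c), apply (11), using $\|\Delta\|\to0$, $\langle H,\Delta\rangle=0$ and $\langle H,\Delta^2\rangle\to0$. In (c) we also use $\|R\Delta\|_F\to0$.

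### 4.2. Passage to the limit

Fix a free ultrafilter on the indices, and take all further limits along it. The joint distributions of any finite family of sequences of functions of $(x,w)$ converge weakly on the compact space $[-\infty,\infty]^k$. By Kolmogorov's theorem, one probability space, with measure $\mathbb P$ and expectation $\mathbb E$, carries a limit for every such sequence. We denote a sequence and its limit by the same letter.

Let $\mathcal X$ and $\mathcal W$ be the $\sigma$-fields generated by limits of functions of $x$ and of $w$, respectively. For uniformly integrable sequences, expectations and conditional expectations given $x$ or $w$ pass to the limit. Inequality (13) passes to the limit for bounded continuous functions of finitely many generators. By approximation,
$$\mathbb P(A_1\cap A_2)\le\{\mathbb P(A_1)\mathbb P(A_2)\}^{1/(1+\sqrt r)},\qquad A_1\in\mathcal X,\ A_2\in\mathcal W. \tag{16}$$

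Consider sequences of matrices supported on $I_1\times I_1$, bounded in Frobenius norm, whose operator norms tend to zero. Identify two of them if their difference tends to zero in Frobenius norm. They form a Hilbert space $\mathcal M$, being a closed subspace of an ultraproduct of Hilbert spaces (Heinrich, 1980). It contains $D_*$ and $\Delta_*$. Left and right multiplication by $R_0$ or $T^{\pm1}$ are bounded self-adjoint operators on it.

For $K\in\mathcal M$, define the limits
$$U_K=x'Kx-\operatorname{tr}K,\qquad F_K=\xi'Kx,\qquad G_K=\xi'K\xi-\operatorname{tr}K,$$
$$Z_K=w'Kw-\operatorname{tr}K,\qquad W_K=\eta'Kw,\qquad V_K=\eta'K\eta-\operatorname{tr}K.$$
They form closed subspaces $\mathcal H_U,\dots,\mathcal H_V$ of $L^2(\mathbb P)$. On $I_1$, the map $(x,\xi)\mapsto(w,\eta)$ is orthogonal. Hence there are two orthogonal decompositions of one space,
$$\mathcal H=\mathcal H_U\oplus\mathcal H_F\oplus\mathcal H_G=\mathcal H_Z\oplus\mathcal H_W\oplus\mathcal H_V.$$

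**Lemma 3.** *The space $\mathcal H$ is a centred Gaussian space, and the following statements hold.*

*(i) Let $F=(F_{K_1},\dots,F_{K_k})$ and $G=(G_{H_1},\dots,G_{H_l})$ be orthonormal families, and let $\varphi$ be as in (15). There is a random polynomial*
$$\Xi(f,h)=\pi_0+\sum_j\pi_jf_j+\sum_{i,j}\pi_{ij}(f_if_j-\delta_{ij})+\sum_i\tilde\pi_ih_i$$
*such that $(F,G)$ is independent of the $\sigma$-field generated by $\mathcal X$ and the coefficients $\pi$. For every tight sequence $z\in\mathbb R^k$, the limit of $\varphi(\xi+\sum_jz_jK_jx)$ is $\Xi(F+z,G)$.*

*(ii) The same holds with $(x,\xi,\mathcal X,F,G)$ replaced by $(w,\eta,\mathcal W,W,V)$ and with $\varphi(\zeta)=\bar g'\zeta$. In this case $\Xi$ is affine in $f$ and does not depend on $h$.*

*(iii) Let $\|H\|_F=O(1)$, and let $U$ be a finite orthonormal family in $\mathcal H_U$. Then the limit of $x'Hx-\operatorname{tr}H$ is a linear combination of its members plus a centred variable independent of $U$.*

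**Proof.** We use Gaussian integration by parts, as in Nualart and Ortiz-Latorre (2008); compare also Nourdin and Rosiński (2014).

Take the $H_i$ symmetric and put $a_j=K_jx$. By (11), $a_i'a_j\to\delta_{ij}$. Let $O$ be the orthogonal projection onto the orthogonal complement of the $a_j$. Then $\|(I-O)H_i\|_F\le\sqrt k\,\|H_i\|\to0$. Define
$$\tilde\pi_i=2\langle\bar J,H_i\rangle,\qquad J_0=O\bar JO-\sum_i\tilde\pi_iH_i,$$
$$\pi_0=\bar v'O\xi+\xi'J_0\xi-\operatorname{tr}J_0,\qquad \pi_j=\bar v'a_j+2a_j'\bar JO\xi,\qquad \pi_{ij}=a_i'\bar Ja_j.$$
The vector $\xi$ equals $O\xi+\sum_jF_{K_j}a_j$, up to a combination of the $a_j$ with coefficients $o_P(1)$. Expanding $\varphi$ gives the stated formula.

List $(F,G)$ as $q_1,\dots,q_{k+l}$. Let $n_i\in\{1,2\}$ be the degree of $q_i$ in $\xi$, and let $\nabla$ be the gradient in the normal coordinates of $\xi$. For each coefficient $\pi$ we have, in $L^1$,
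$$(\nabla q_i)'\nabla q_j\to n_i\delta_{ij},\qquad (\nabla q_i)'\nabla\pi\to0.$$
Indeed, each nonconstant term in these products contains a factor $H_i$, so its conditional variance tends to zero by (11). The conditional means have the stated limits by orthonormality, by $Oa_j=0$, and by $\langle J_0,H_i\rangle\to0$.

Let $\chi$ be a bounded function of $x$, and let $\mathsf e=\exp\{\mathrm i(\omega'q+\tilde\omega'\pi)\}$. Integration by parts gives
$$E(\chi q_i\mathsf e)=n_i^{-1}E\{\chi(\nabla q_i)'\nabla\mathsf e\}.$$
In the limit this becomes $\partial_{\omega_i}\mathbb E(\chi\mathsf e)=-\omega_i\mathbb E(\chi\mathsf e)$. Hence $q$ is standard normal and independent of $(\mathcal X,\pi)$. This proves (i).

The proof of (ii) is the same, with $\bar J=0$. The same argument without conditioning, with $x$ in place of $\xi$ and $k=0$, proves (iii) and the normality of $\mathcal H_U$. Since $\mathcal H_U$ is $\mathcal X$-measurable, all of $\mathcal H$ is Gaussian. □

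### 4.3. A change of measure

For $q\in\mathcal H$, let $s(q)$ be the limit of $E\{(\Delta_*x)'\nabla_xq\}$, where the gradient is taken with $w$ fixed. This is a bounded linear functional, and
$$s(G_K)=0,\qquad s(F_K)=-\langle K,T^{-1}R_0\Delta_*\rangle,\qquad s(W_K)=\langle K,T^{-1}\Delta_*R_0\rangle. \tag{17}$$
In case (a), $s(t)=1$. In the other cases, $s=0$ and $t=0$. Put $\tilde q=q-s(q)t$.

**Lemma 4.** *There is a probability measure $\mathbb P^*$ whose density with respect to $\mathbb P$ is the ratio of two nondegenerate centred normal densities, evaluated at finitely many elements of $\mathcal H$. Under $\mathbb P^*$, the space $\mathcal H$ is centred Gaussian with an equivalent $L^2$ norm, and:*

*(i) $\tilde q$ is uncorrelated with $\mathcal H_U$ for $q\in\mathcal H_F\oplus\mathcal H_G$;*

*(ii) $\tilde F_K$ has variance $\langle K,K\rangle$;*

*(iii) $\tilde q$ is uncorrelated with $\mathcal H_Z$ for $q\in\mathcal H_W$.*

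**Proof.** In cases (b) and (c), take $\mathbb P^*=\mathbb P$. Assume (a), and put $Q_K=Z_K-U_{R_0KR_0}$. Substituting $w=R_0x+T\xi$ gives, for symmetric $H$ and arbitrary $K$,
$$Q_H=2F_{THR_0}+G_{THT},\qquad W_{TK}=U_{T^2KR_0}+F_{TK'}-Q_{R_0K}. \tag{18}$$
Since $T$ is boundedly invertible, the variables $U,F,Q$ parametrize $\mathcal H$ isomorphically.

Let $\mathcal U,\mathcal V$ be bounded self-adjoint operators on the symmetric elements of $\mathcal M$, and put
$$\mathcal CH=T^{-1}\{(\mathcal VH)R_0-R_0\,\mathcal U(R_0HR_0)\,T^2\}. \tag{19}$$
Define a symmetric bilinear form $\Gamma$ on $\mathcal H$ by making the $U$'s orthogonal to the $F$'s and $Q$'s, and by setting
$$\Gamma(U_H,U_{H_1})=\langle H,\mathcal UH_1\rangle,\qquad \Gamma(Q_H,Q_{H_1})=\langle H,\mathcal VH_1\rangle,$$
$$\Gamma(F_K,F_{K_1})=\langle K,K_1\rangle,\qquad \Gamma(F_K,Q_H)=\langle K,\mathcal CH\rangle.$$
By (18) and (19), $\Gamma(W_{TK},Z_H)=0$ for all $K,H$. The covariance under $\mathbb P$ is the special case
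$$\mathcal U=2,\qquad \mathcal VH=\mathcal V_0H:=2(H-R_0^2HR_0^2),\qquad \mathcal CH=2THR_0.$$

We modify this covariance in finitely many directions so that $t$ has variance zero. Fix a small $h>0$. Let $P_a$ be the projection onto the coordinates with $r_i\in[ah,(a+1)h)$, and put $\bar R=\sum_a ah\,P_a$ and $\bar T=(I-\bar R^2)^{1/2}$.

Let $\Pi$ be the orthogonal projection of $\mathcal M$ onto the finite-dimensional span of the matrices $P_aD_*P_b$. It commutes with transposition, and with left and right multiplication by functions of $\bar R$. Let $\Pi_*$ be the projection onto the span of $D_*$. With $\omega=1-r^2$, choose
$$\mathcal U=2(1-\Pi)+h(\Pi-\Pi_*),\qquad \mathcal V=(1-\Pi)\mathcal V_0(1-\Pi)+\tfrac\omega2\Pi.$$

Write $H_1=\Pi H$ and $H_2=H-H_1$. Replace $R_0$ by $\bar R$ in these definitions and omit the term $h(\Pi-\Pi_*)$. This changes $\mathcal V$ and $\mathcal C$ by $O(h)$ in norm, with a constant depending only on $r$. After the change,
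$$\mathcal CH=2\bar TH_2\bar R+\tfrac\omega2\bar T^{-1}H_1\bar R,$$
and the two terms are orthogonal. Consequently
$$\langle H,\mathcal VH\rangle-\|\mathcal CH\|_F^2\ge2\|\bar TH_2\bar T\|_F^2+\Big(\frac\omega2-\frac\omega4\Big)\|H_1\|_F^2\ge\frac{\omega^2}4\|H\|_F^2.$$
For a sufficiently small fixed $h$, the original operators therefore satisfy
$$\langle H,\mathcal VH\rangle-\|\mathcal CH\|_F^2\ge c\|H\|_F^2.$$
Completing the square shows that $\Gamma$ is coercive on $\mathcal H_F\oplus\mathcal H_G$. Also $\mathcal UD_*=0$ and $\mathcal U\succeq h(1-\Pi_*)$. Hence $\Gamma(t,\cdot)=0$, and $\Gamma$ is coercive on the orthogonal complement of $t$.

Since $s(t)=1$, the form
$$\Gamma^*(q,q_1)=\Gamma(q,q_1)+s(q)s(q_1)$$
is an equivalent inner product on $\mathcal H$. It differs from the covariance under $\mathbb P$ by an operator of finite rank. Change the normal distribution on the range of this operator so that its covariance becomes $\Gamma^*$, and leave the conditional distribution given that range unchanged. This defines $\mathbb P^*$. Finally, $s(\tilde q)=0$ gives $\Gamma^*(\tilde q,q_1)=\Gamma(q,q_1)$, which proves (i)–(iii). □

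The density of $\mathbb P^*$ belongs to $L^{1+c}(\mathbb P)$, and its reciprocal belongs to $L^{1+c}(\mathbb P^*)$. By Hölder's inequality, a variable has all moments under one measure if and only if it does under the other. By (11) and (15), this is the case for $\psi_1,\psi_2$, and for $\psi_3$ when $\|H\|_F=O(1)$.

**Lemma 5.** *There are constants $c,\gamma\in(0,1)$ and $C$, independent of the representation, with the following properties.*

*(i) $\mathbb E^*(\psi_1\mid\mathcal X)=0$ and $\mathbb P^*(\psi_1<-c\mid\mathcal X)\ge c$. The same holds for $\psi_2$ given $\mathcal W$. If $\|H\|_F=O(1)$, then $\mathbb E^*\psi_3=0$.*

*(ii) If $A_1\in\mathcal X$ and $A_2\in\mathcal W$ have $\mathbb P^*$-probability at most $\mu$, then $\mathbb P^*(A_1\cap A_2)\le C\mu^{1+\gamma}$.*

**Proof.** (i) Choose finite orthonormal families $U,F,G$ in the three summands of $\mathcal H$, so that their joint span contains the arguments of the density, $t$, and $F_{T^{-1}R_0\Delta_*}$. This choice does not depend on the representation. By (15), (17) and Lemma 3,
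$$\psi_1=\Xi(\tilde F,G).$$

Under $\mathbb P$, the vector $(F,G)$ is independent of $(\mathcal X,\pi)$, and the density is a function of $(U,F,G)$. Two facts follow.

- The conditional distribution of $\pi$ given $\mathcal X$ is the same under $\mathbb P$ and $\mathbb P^*$.
- Under $\mathbb P^*$, the conditional distribution of $(F,G)$ given $(\mathcal X,\pi)$ is its normal conditional distribution given $U$.

By Lemma 4, $(\tilde F,G)$ is therefore independent of $(\mathcal X,\pi)$ under $\mathbb P^*$. It is centred and nondegenerate normal, and $\tilde F$ has identity covariance. Hence
$$\mathbb E^*(\psi_1\mid\mathcal X)=\mathbb E(\pi_0\mid\mathcal X)=\mathbb E\{\varphi(\xi)\mid\mathcal X\}=0.$$

All norms on the finite-dimensional space of polynomials $\Xi$ are equivalent. So the conditional second and fourth moments of $\psi_1$ under $\mathbb P^*$ are comparable to those of $\Xi(F,G)=\varphi(\xi)$ under $\mathbb P$. By (11) and (12), these lie between positive constants. Hölder's inequality now bounds the conditional mean of the negative part of $\psi_1$ from below, and the Paley–Zygmund inequality gives the stated probability bound.

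For $\psi_2$, choose families $Z,W,V$ whose span contains the arguments of the density, $t$, and $W_{T^{-1}\Delta_*R_0}$. Then $\psi_2=\Xi(\tilde W)$ with $\Xi$ affine, and the same argument applies. The vector $\tilde W$ is nondegenerate, because in case (a) the variable $t$ has a nonzero component in $\mathcal H_V$.

The density of $\mathbb P^*$ restricted to $\mathcal X$ is the ratio of the two normal densities of $U$. Lemma 3(iii) therefore gives $\mathbb E^*\psi_3=0$.

(ii) The conditioning argument above shows that any element of $\mathcal H$ that is $\mathbb P^*$-uncorrelated with $\mathcal H_U$ is $\mathbb P^*$-independent of $\mathcal X$. The same holds for $\mathcal H_Z$ and $\mathcal W$.

Under $\mathbb P$, correlations between $\mathcal H_U$ and $\mathcal H_Z$ are at most $r^2$. A positive angle between subspaces remains positive under an equivalent inner product. Thus the $\mathbb P^*$-orthogonal projections onto these two spaces satisfy $\|P_UP_Z\|<1$. The operator
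$$1-P_UP_Z=(1-P_U)P_Z+(1-P_Z)$$
is therefore invertible. It follows that each element of $\mathcal H$ is the sum of a normal variable independent of $\mathcal X$ and a normal variable independent of $\mathcal W$.

Apply this to the vector $q=(U,F,G,Z,W,V)$. For $\tau\ge1$ we obtain
$$\mathbb P^*(A_1\cap A_2\cap\{|q|>\tau\})\le C\mu e^{-c\tau^2}.$$
On $\{|q|\le\tau\}$ the density is at most $e^{C\tau^2}$. Its restrictions to $\mathcal X$ and $\mathcal W$ are at least $e^{-C\tau^2}$ on $\{|U|\le\tau\}$ and $\{|Z|\le\tau\}$, respectively. Applying (16) to $A_1\cap\{|U|\le\tau\}$ and $A_2\cap\{|Z|\le\tau\}$ gives
$$\mathbb P^*(A_1\cap A_2)\le C\mu e^{-c\tau^2}+e^{C\tau^2}\mu^{2/(1+\sqrt r)}.$$
Take $\tau^2=1+c_1\log(1/\mu)$ with $c_1>0$ small. □

### 4.4. The normalized certificate tends to zero

With the constants of Lemma 5, choose $\mu_0\in(0,1)$ such that
$$C\mu^{1+\gamma}+\mu^2\le c\mu^{1+\gamma/2}\qquad\text{for }\mu\le\mu_0.$$
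Choose $\bar\mu\in(0,1/4)$ such that every event of $\mathbb P$-probability at most $\bar\mu$ has $\mathbb P^*$-probability at most $\mu_0$.

At a finite index, define the *size* of a representation as the least $\lambda$ for which
$$\|H\|_F\le\lambda,\qquad P(\alpha_1>\lambda)\le\bar\mu,\qquad P(\alpha_2>\lambda)\le\bar\mu.$$
For large indices, the infimum of the sizes of all representations is positive. Indeed, a representation of size $\lambda$ gives $0<\Psi\le\lambda\Lambda(x,w)$ with probability at least $1/4$, where $\Lambda$ is a finite function that does not depend on the representation.

Multiply $\Psi$ by a constant so that
$$\text{the infimum of the sizes equals }1/2, \tag{20}$$
and fix a representation of size at most one.

**Lemma 6.** *The limits $\alpha_1,\alpha_2$ have moments of all orders, and $\Psi\to0$ in probability.*

**Proof.** Put $\mu_{j+1}=\mu_j^{1+\gamma/2}$. Let $\ell_j\ge1$ be the least number with
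$$\mathbb P^*(|\psi_1|+|\psi_2|+|\psi_3|>\ell_j)\le\mu_j^2.$$
Put $\lambda_0=1$ and $\lambda_{j+1}=4\ell_j\lambda_j/c$. We claim that
$$\mathbb P^*(\alpha_i>\lambda_j)\le\mu_j,\qquad i=1,2. \tag{21}$$
For $j=0$ this follows from the choice of representation.

Assume (21) for $j$. The inequalities
$$\alpha_1>\lambda_{j+1},\qquad \psi_1<-c,\qquad \alpha_2<2\lambda_j,\qquad |\psi_2|+|\psi_3|<2\ell_j$$
would force $\Psi<0$, so they cannot all hold on $\Omega_0$. They define an open set, which is therefore null in the limit. By Lemma 5,
$$c\,\mathbb P^*(\alpha_1>\lambda_{j+1})\le\mathbb P^*(\alpha_1>\lambda_j,\ \alpha_2>\lambda_j)+\mu_j^2\le C\mu_j^{1+\gamma}+\mu_j^2\le c\mu_{j+1}.$$
The argument for $\alpha_2$ is symmetric. This proves (21).

The $\psi_i$ have all moments, so $\log\ell_j=o(\log(1/\mu_j))$. Since $\log(1/\mu_j)$ grows geometrically, also $\log\lambda_{j+1}=o(\log(1/\mu_j))$. Hence $\sum_j\lambda_{j+1}^q\mu_j<\infty$ for every $q$, and the $\alpha_i$ have all moments.

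The limit $\Psi=\alpha_1\psi_1+\alpha_2\psi_2+\psi_3$ is thus integrable and nonnegative. Since $\alpha_1$ is $\mathcal X$-measurable and $\alpha_2$ is $\mathcal W$-measurable, Lemma 5 gives $\mathbb E^*\Psi=0$. So the limit vanishes almost surely under both measures. □

### 4.5. Contradiction with the normalization

We return to the reference distribution at a finite index. In its $L^2$ space, define:

- $\mathcal S$, the closure of the polynomials in $(x,w)$ of degree at most two in $w$;
- $\mathcal T_j$, the closure of those of degree at most $j$ in $x$;
- $\mathcal N_j$, the space of polynomials satisfying both restrictions.

**Lemma 7.** *For $j=1,2$ and $\Phi\in\mathcal T_j$,*
$$\operatorname{dist}(\Phi,\mathcal N_j)\le C\operatorname{dist}(\Phi,\mathcal S),$$
*where $C$ depends only on $r$.*

**Proof.** Decompose the $L^2$ space of each pair $(x_i,w_i)$ into orthogonal levels.

For a normal pair, level $k$ is the $k$th Hermite chaos. A basis consists of the projections $e_{ab}$ of $x_i^aw_i^b$, $a+b=k$, onto that chaos. For a discrete pair, level zero consists of the constants, and level one of all centred functions. A basis of level one is
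$$e_{ab}=x_i^aw_i^b-Ex_i^aw_i^b,\qquad a\le1,\quad b\le2,\quad (a,b)\ne(0,0).$$
In both cases $e_{00}=1$.

The changes of basis from monomials are triangular in both degrees. Hence $\mathcal S$ is the closed span of the products $\prod_ie_{a_ib_i}$ with $\sum b_i\le2$, and $\mathcal T_j$ is the closed span of those with $\sum a_i\le j$. All three spaces split along the orthogonal blocks given by a choice of level $k_i$ for each pair. It suffices to prove the inequality in each block. Put $k=\sum k_i$.

First suppose that $k$ is bounded. The Gram matrix of the product basis is a tensor product of boundedly many matrices. These belong to finitely many families, each continuous and nonsingular for $r_i\in[0,r]$. So the norm is uniformly equivalent to the Euclidean norm of the coefficients. Deleting the terms with $\sum b_i\ge3$ proves the inequality.

Now let $k$ be large. In each level of each pair, orthogonalize the increasing family of subspaces defined by the degree $b$ in $w_i$. Do the same for the degree $a$ in $x_i$. Within the block, each of $\mathcal S$ and $\mathcal T_j$ becomes an orthogonal sum of at most $(k+1)^2$ tensor products.

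For a normal pair, the resulting subspaces are spanned by
$$\mathrm{He}_{k_i-b}(x_i)\mathrm{He}_b(\xi_i)\qquad\text{and}\qquad \mathrm{He}_{k_i-a}(w_i)\mathrm{He}_a(\eta_i),$$
where $\mathrm{He}$ denotes the Hermite polynomials. Wick's formula expresses their inner product as a sum over $k_i!$ matchings. Each matching joins $x_i$ to $w_i$ at least $k_i-a-b$ times. The squared norms are $(k_i-b)!\,b!$ and $(k_i-a)!\,a!$. Their correlation is therefore at most
$$k_i^{(a+b)/2}\,r^{k_i-a-b}.$$
The same bound holds at level one of a discrete pair. For $a=b=0$ the maximal correlation is $r_i$, and otherwise the bound is at least one.

Multiplying over the pairs and summing over the tensor products, we find that the maximal correlation between $\mathcal S$ and $\mathcal T_j$ in the block is at most $(k+1)^4r^{k-4}$. This is at most $1/2$ for large $k$. In such a block $\operatorname{dist}(\Phi,\mathcal S)\ge\|\Phi\|_2/2$, which suffices. □

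We can now finish the proof. By Lemma 6, we can choose truncation levels tending to infinity so slowly that the truncated $\alpha_1,\alpha_2$ are bounded in $L^{16}$. Replace $(v,J)$ and $g$ by zero where their norms exceed those levels. This changes them with probability tending to zero, and $g$ remains odd. Put
$$b(w)=g(w)'T^{-1}\Delta_*R_0w,\qquad \Phi=g(w)'\eta-t\,b(w).$$
Then $\Phi\in\mathcal T_2$, and $b$ is bounded in $L^8$. By (15) and Lemma 6,
$$\Phi+\alpha_1\varphi(\xi+tT^{-1}R_0\Delta_*x)+(x'Hx-\operatorname{tr}H)\to0$$
in probability. The expression is bounded in $L^4$, so the convergence holds in $L^2$. The last two summands belong to $\mathcal S$. Hence $\operatorname{dist}(\Phi,\mathcal S)\to0$.

We claim that
$$\operatorname{dist}(g(w)'\eta,\mathcal S)\to0. \tag{22}$$
Only case (a) needs proof. By Lemma 7, there are $\Phi_0\in\mathcal N_2$ with $\|\Phi-\Phi_0\|_2\to0$. Let
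$$V_*=\eta'TD_*T\eta-\operatorname{tr}(TD_*T).$$
This variable is independent of $w$, and its variance lies between positive constants. Given $w$, the difference $2t-V_*$ is affine in $\eta$. Therefore
$$E(\Phi V_*\mid w)=-\tfrac12\,b(w)\,EV_*^2.$$
On the other hand, $E(\Phi_0V_*\mid w)$ is a polynomial of degree at most two in $w$. By the conditional Cauchy–Schwarz inequality, $\|b-b_0\|_2\to0$ for some such polynomials $b_0$.

The $b_0$ are bounded in $L^2$, and hence in $L^8$, by (11) and the analogue of (12) for $w$. It follows that $\|t(b-b_0)\|_2\to0$. Since $tb_0\in\mathcal S$, we obtain (22).

Apply Lemma 7 again, now with $j=1$. There are a scalar polynomial $f_0(w)$ and a vector polynomial $f_1(w)$, both of degree at most two, such that
$$\|g(w)'\eta-f_0(w)-f_1(w)'\eta\|_2\to0.$$
Taking the conditional variance given $w$ yields $E|g-f_1|^2\to0$. The map $g$ is odd and $w$ is symmetrically distributed. Passing to odd parts, we find matrices $K$ with
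$$E|g(w)-Kw|^2\to0,\qquad \|K\|_F=O(1).$$

Return to the untruncated representation and apply rule (S) with this $K$. In the new representation, $\alpha_2\to0$ in probability and $\|H\|_F=O(1)$. Since $\Psi\to0$, we have
$$\alpha_1\psi_1+\psi_3\to0\quad\text{in probability}.$$

In the limit, $\alpha_1$ and $\psi_3$ are $\mathcal X$-measurable. On $\{\alpha_1>0\}$ we would have $\psi_1=-\psi_3/\alpha_1$, with the value zero where $\alpha_1=\infty$. Thus $\psi_1$ would be $\mathcal X$-measurable on that event, which contradicts Lemma 5(i) unless the event is null. Hence $\alpha_1=0$ and $\psi_3=0$ almost surely.

For reduced $H$ we have $E(x'Hx-\operatorname{tr}H)^2=2\|H\|_F^2$. By (15) and uniform integrability, $\|H\|_F\to0$. The size of the new representation therefore tends to zero, contradicting (20). This proves Proposition 1. □
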